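\documentclass[a4paper,12pt]{article}

\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm, amsmath, amssymb, fullpage}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\uprob}{\overline{\mathsf{P}}}
\newcommand{\lPi}{\underline{\Pi}}
\newcommand{\uPi}{\overline{\Pi}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}

\title{How far from valid is Dempster's rule? \\ Sharp error bounds for inference with partial priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Partial prior information can be combined with a valid, prior-free inferential model by Dempster's rule. Martin (2023) states that the result is valid when the prior's focal elements are nested, and expects that nestedness can be dropped. I show that both assertions are false and determine what holds in their place. For nested priors, the error rate at nominal level $\alpha$ is at most $\alpha\{1+\log(1/\alpha)\}$, and this bound is sharp for every $\alpha$. Without nestedness the error rate can be arbitrarily close to 1, even for a bivariate normal mean with convex focal elements. The main result is that this can't happen on the line. For a scalar parameter whose plausibility contours are unimodal and ordered, every prior with interval focal elements, nested or not, has error rate at most $3\alpha+O\{\alpha^2\log(1/\alpha)\}$, and the constant 3 is best possible. For a normal mean with focal elements that are both nested and convex, the worst case as $\alpha\to0$ is asymptotic to $\frac52\alpha$ in dimension one and to $\frac12\alpha\log(1/\alpha)$ in each higher dimension.
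\end{abstract}

\section{Introduction}
\label{S:intro}

Investigators usually know something about the quantity they are studying, though seldom enough to write down a prior distribution. Belief functions can express such knowledge, and they come with a rule for merging it with the evidence in the data \citep{dempster1967, shafer1976}. Whether that rule can be trusted in statistical work is an old question. After examining its consistency with Bayes's rule, Walley reached a negative verdict:
\begin{quote}
{\em Our results suggest that Dempster's rule is not generally suitable for combining evidence from independent observations nor for combining prior beliefs with observational evidence.} \citep{walley1987}
\end{quote}
But a method can disagree with Bayes's rule and still control its error rates. Error control is the aim of {\em inferential models} \citep[IMs,][]{imbasics}. An IM is {\em valid} if, for every hypothesis, the upper probability that the hypothesis is true and yet receives plausibility below $\alpha$ is at most $\alpha$. So it's natural to start with a valid prior-free IM, combine it with a partial prior by Dempster's rule, and ask if the result is valid relative to that prior.

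\citet[][Sec.~6.2]{martin2022} raised this question, proved validity for a restricted collection of hypotheses, and left the general case open. Proposition~4 of \citet{martin2023} states that validity holds for all hypotheses if the prior has finitely many nested focal elements, and the accompanying discussion anticipates that neither restriction matters.\footnote{A December 2026 revision of that paper keeps the definition of validity but features a strongly valid construction. References here are to the original version.} That construction is the paper's candidate for balancing behavioral and statistical reliability. The proposition is incorrect, however. In the paper's own illustration, there is a two-point hypothesis whose error rate exceeds $0.06$ at nominal level $0.05$, and the worst-case error rate at nominal level $0.1$ is $0.19$; see Section~\ref{SS:example}.

The goal here is to find out how large the error rate can be. The answer depends on the geometry of the prior's focal elements, and Table~\ref{tab:main} gives it for a $d$-dimensional normal mean. Each entry is established by an upper bound and a matching family of examples.

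\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
Focal elements & Nested & Not necessarily nested \\
\hline
Convex, $d=1$ & $\{\frac52+o(1)\}\,\alpha$ & $\{3+o(1)\}\,\alpha$ \\
Convex, $d\geq2$ & $\{\frac12+o(1)\}\,\alpha\log(1/\alpha)$ & $1$ \\
Arbitrary, $d\geq1$ & $\alpha\{1+\log(1/\alpha)\}$ & $1$ \\
\hline
\end{tabular}
\caption{Worst-case error rate of Dempster's rule at nominal level $\alpha$, for the normal mean IM \eqref{eq:normal} and priors with finitely many focal elements. The $o(1)$ terms refer to $\alpha\to0$ with $d$ fixed. The other three entries are exact for every $\alpha\in(0,1)$.}
\label{tab:main}
\end{table}

Two lines of earlier work are related. First, Dempster's rule is known to be capable of sure loss \citep[e.g.,][]{gong2021}. The entries equal to 1 in the table are instances of that phenomenon, and the contribution there is to locate the dimension at which it takes its extreme form for convex focal elements. Second, \citet{syring2019} and \citet{cella2026} study the fusion of several data-driven IMs, where the standard rules generally need recalibration. The function $\alpha\{1+\log(1/\alpha)\}$ is familiar in that setting, since it's the calibration in Fisher's method for two independent p-values \citep{fisher1932}. Those arguments calibrate the plausibility of the true parameter value. With a non-nested prior that plausibility can be arbitrarily small, so the factor 3 needs a different argument. It resembles the factor 2 for averaged p-values \citep{ruschendorf1982, meng1994}, but here the p-values being averaged refer to different parameter values, most of them false. I'm not aware of an earlier bound of this kind for Dempster's rule.

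After the setup in Section~\ref{S:setup}, Section~\ref{S:consonance} establishes the sharp bound for nested priors and the breakdown for non-nested ones. Section~\ref{S:convexity} contains the main result, Proposition~\ref{prop:three}, which covers ordered scalar problems in general, including the binomial and Poisson. The rest of that section completes Table~\ref{tab:main}. Section~\ref{S:repair} converts the bounds into valid IMs, shows how much recalibration is unavoidable, and returns to the illustration in \citet{martin2023}.

\section{Problem setup}
\label{S:setup}

\subsection{Model formulation}

The data $Y$ has distribution $\prob_\theta$ when the unknown $\Theta$ equals $\theta\in\TT$. Prior information is described by a random set $\T$ with finitely many non-empty values $T$, the {\em focal elements}, having masses $m(T)$. Finiteness is assumed throughout, except in a remark at the end of Section~\ref{S:convexity}. The prior upper probability and its contour are
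\[ \uprob_\Theta(H)=\sum_{T:\,T\cap H\neq\varnothing}m(T) \quad\text{and}\quad q(\theta)=\sum_{T\ni\theta}m(T). \]
Maximizing over the priors dominated by $\uprob_\Theta$ gives the joint upper probability
\[ \uprob_{Y,\Theta}(B)=\sum_T m(T)\,\sup_{\theta\in T}\prob_\theta\{(Y,\theta)\in B\}. \]
This is the model in \citet[][Sec.~5]{martin2023}. The prior is {\em nested}, or consonant, if its focal elements are totally ordered by inclusion. All sets and functions are taken to be measurable, and a supremum over the empty set is 0.

\subsection{Statistical inference}

The starting point is a consonant prior-free IM. It has a contour $\pi_y:\TT\to[0,1]$ with supremum 1, and it assigns plausibility $\pi_y(A)=\sup_{\theta\in A}\pi_y(\theta)$ to a set $A$. I assume throughout that it's valid relative to the vacuous prior, i.e.,
\begin{equation}
\label{eq:vac}
\prob_\theta\{\pi_Y(\theta)\leq t\}\leq t, \quad t\in[0,1],\ \theta\in\TT.
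\end{equation}
Combining it with the prior by Dempster's rule gives the upper probability
\begin{equation}
\label{eq:dempster}
\uPi_y(H)=\frac{N_y(H)}{D_y}, \qquad N_y(H)=\sum_T m(T)\,\pi_y(T\cap H), \qquad D_y=N_y(\TT),
\end{equation}
and the lower probability $\lPi_y(H)=1-\uPi_y(H^c)$. If $D_y=0$, then the output is taken to be vacuous. For a non-empty hypothesis $H$ and a level $\alpha\in(0,1)$, write
\[ R=\{y:\uPi_y(H)<\alpha\}. \]
The {\em error rate} is
\begin{equation}
\label{eq:err}
\err(\alpha,H)=\uprob_{Y,\Theta}\{\uPi_Y(H)<\alpha,\ \Theta\in H\}=\sum_T m(T)\sup_{\theta\in T\cap H}\prob_\theta(R).
\end{equation}

\begin{defn}
\label{def:valid}
An IM $y\mapsto\uPi_y$ is {\em valid} if $\err(\alpha,H)\leq\alpha$ for all $\alpha$ and $H$. It is {\em strongly valid} if $\uprob_{Y,\Theta}\{\uPi_Y(\{\Theta\})<\alpha\}\leq\alpha$ for all $\alpha$.
\end{defn}

These are the definitions in \citet{martin2023}, written in terms of upper probabilities. Strong validity implies validity, by monotonicity of $\uPi_y$.

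All of the examples use the {\em normal mean model}, where $\TT=\RR^d$, $Y=\theta+Z$ with $Z\sim\nm_d(0,I)$, and
\begin{equation}
\label{eq:normal}
\pi_y(\theta)=G(|y-\theta|), \qquad G(x)=\prob(|Z|\geq x).
\end{equation}
Here $\pi_y(A)=G\{\mathrm{dist}(y,A)\}$, and $G(|Z|)$ is uniformly distributed and independent of $Z/|Z|$. In this model, $W(\alpha)$ denotes the supremum of $\err(\alpha,H)$ over all hypotheses and all priors in a specified class.

The lower bounds on $W$ rest on two observations. Let the prior and a finite hypothesis $H=\{\theta_1,\ldots,\theta_K\}$ depend on a scale $L$, in such a way that the values $q(\theta_k)$ stay fixed while the distances between the $\theta_k$'s diverge as $L\to\infty$. First,
\begin{equation}
\label{eq:limit}
N_{\theta_k+z}(H)\to q(\theta_k)\,G(|z|), \quad z\in\RR^d.
\end{equation}
Second, by Fatou's lemma,
\begin{equation}
\label{eq:fatou}
\liminf_{L\to\infty}\prob_{\theta_k}(R)\geq\prob\Bigl\{\limsup_{L\to\infty}\uPi_{\theta_k+Z}(H)<\alpha\Bigr\}.
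\end{equation}

\section{Consonance}
\label{S:consonance}

Define the concave, non-decreasing function
\[ \psi(x)=\int_0^1\min(1,x/u)\,du, \quad x\geq0, \]
which equals $x\{1+\log(1/x)\}$ on $(0,1]$. The first result says exactly what can be guaranteed under the assumptions on the prior in \citet[][Prop.~4]{martin2023}.

\begin{prop}[nested priors cost a logarithm]
\label{prop:nested}
If the prior is nested, then for all $H$ and $\alpha$,
\[ \err(\alpha,H)\leq\uprob_{Y,\Theta}\{\uPi_Y(\{\Theta\})<\alpha\}\leq\psi(\alpha). \]
In the normal mean model of any dimension, the class of nested priors has $W(\alpha)=\psi(\alpha)$ for every $\alpha\in(0,1)$.
\end{prop}

\begin{proof}
List the focal elements as $T_1\subset\cdots\subset T_K$, and set $q_k=\sum_{j\geq k}m(T_j)$, with $q_{K+1}=0$. Since $q\geq q_k$ on $T_k$, every non-increasing function $h\geq0$ satisfies
\begin{equation}
\label{eq:sum}
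\sum_T m(T)\sup_{\theta\in T}h\{q(\theta)\}\leq\sum_k(q_k-q_{k+1})\,h(q_k)\leq\int_0^1h(u)\,du.
\end{equation}
Because $D_y\leq1$, we have $\uPi_y(H)\geq\uPi_y(\{\theta\})\geq q(\theta)\pi_y(\theta)$ for $\theta\in H$. The upper bounds now follow from \eqref{eq:vac} and \eqref{eq:sum} with $h(u)=\min(1,\alpha/u)$.

For the lower bound, let $H=\{\theta_1,\ldots,\theta_K\}$ consist of points at least $L$ apart, and give mass $1/K$ to each of the sets $T_k=H^c\cup\{\theta_1,\ldots,\theta_k\}$. Then $D_y\equiv1$ and $q(\theta_k)=(K-k+1)/K$. By \eqref{eq:limit} and \eqref{eq:fatou}, $\liminf_L\prob_{\theta_k}(R)\geq\min\{1,\alpha/q(\theta_k)\}$. Choosing $\theta_k\in T_k$ in \eqref{eq:err} gives
\[ W(\alpha)\geq\frac1K\sum_{j=1}^K\min(1,\alpha K/j), \]
and the right-hand side converges to $\psi(\alpha)$ as $K\to\infty$.
\end{proof}

A nominal level of $0.05$ therefore guarantees only an error rate of about $0.2$. Still, the guarantee vanishes with $\alpha$, uniformly over nested priors. That isn't so once nestedness is dropped.

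\begin{prop}[without nestedness there's no guarantee]
\label{prop:fail}
Consider the normal mean model, and let $\eta\in(0,\frac12)$. There is a prior with disjoint focal elements and a set $B$ such that
\[ \uprob_\Theta(B)=\eta \quad\text{and}\quad \lPi_y(B)>1-\eta \quad\text{for all $y$}. \]
If $d\geq2$, then the focal elements can be taken convex and $B$ a half-space. Consequently, $W\equiv1$ for the class of all priors when $d\geq1$, and for the class of priors with convex focal elements when $d\geq2$.
\end{prop}

\begin{proof}
For $d\geq2$, let $B$ be an open half-space and let $\theta_1,\ldots,\theta_K$ be points on its boundary, at least $2L$ apart. Set $m(B)=\eta$ and $m(\{\theta_k\})=(1-\eta)/K$. Given $y$, let $p$ be the nearest point of the closure of $B$, so that
\[ |y-\theta_k|^2=|y-p|^2+|p-\theta_k|^2. \]
The chi-square density with $d\geq2$ degrees of freedom is log-concave, hence so is its survival function $x\mapsto G(\sqrt x)$. A log-concave function on $[0,\infty)$ that equals 1 at the origin is submultiplicative, so
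\[ G(|y-\theta_k|)\leq G(|y-p|)\,G(|p-\theta_k|). \]
At most one $\theta_k$ is at distance less than $L$ from $p$, and $D_y\geq\eta\,G(|y-p|)$. Therefore,
\[ \uPi_y(B^c)\leq\eta^{-1}\{K^{-1}+G(L)\} \quad\text{for all $y$}, \]
which is less than $\eta$ for large $K$ and $L$. For $d=1$, take $B=\RR\setminus\{\theta_1,\ldots,\theta_K\}$ instead; then $p=y$ and the same bound holds. Finally, if $\eta\leq\alpha$, then the region $R$ for $H=B^c$ is all of $\RR^d$, so $\err(\alpha,B^c)=1-\eta$. Let $\eta\to0$.
\end{proof}

In betting terms, the statistician will sell a unit bet on $B$ for about $\eta$ before seeing the data, and buy it back for $1-\eta$ whatever the data turn out to be. So even the no-sure-loss property, the weakest in the hierarchy of \citet{martin2023}, fails by nearly the whole stake.

\section{Convexity}
\label{S:convexity}

The half-space example places many well-separated points next to a single convex focal element. An interval has only two ends, which suggests that scalar problems behave differently. To show that they do, I need the prior-free IM to respect the order of the line.

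\begin{defn}
\label{def:ordered}
Let $\TT\subseteq\RR$ be an interval. The contours are {\em ordered} if there are points $\hat\theta_y\in\TT$ such that
\begin{itemize}
\item[(i)] $\pi_y(\hat\theta_y)=1$, and $\pi_y$ is non-decreasing to the left of $\hat\theta_y$ and non-increasing to its right;
\item[(ii)] whenever $\hat\theta_y\leq\hat\theta_{y'}$, we have $\pi_y(\theta)\geq\pi_{y'}(\theta)$ for $\theta\leq\hat\theta_y$, and $\pi_y(\theta)\leq\pi_{y'}(\theta)$ for $\theta\geq\hat\theta_{y'}$.
\end{itemize}
\end{defn}

For example, suppose that $Y$ is scalar and stochastically increasing in $\theta$, and that $y$ is a median of $\prob_{\hat\theta_y}$ for a strictly increasing map $y\mapsto\hat\theta_y$. The equal-tailed contour
\[ \pi_y(\theta)=\min\{1,\ 2\prob_\theta(Y\leq y),\ 2\prob_\theta(Y\geq y)\} \]
satisfies \eqref{eq:vac}. It reduces to $\min\{1,2\prob_\theta(Y\geq y)\}$ to the left of $\hat\theta_y$ and to $\min\{1,2\prob_\theta(Y\leq y)\}$ to the right, so it's ordered. This covers \eqref{eq:normal} with $d=1$, as well as the usual exact binomial and Poisson contours.

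Given $H$ and $\alpha$, define
\[ \rho(\theta)=\sup_{y\in R}\pi_y(\theta). \]
Since $Y\in R$ implies $\pi_Y(\theta)\leq\rho(\theta)$, it follows from \eqref{eq:vac} that $\prob_\theta(R)\leq\rho(\theta)$.

\begin{prop}[on the line, intervals cost asymptotically a factor of three]
\label{prop:three}
Suppose that the contours are ordered and the focal elements are intervals, possibly unbounded or degenerate, and not necessarily nested. Then, for all $H$ and $\alpha$,
\begin{equation}
\label{eq:three}
\err(\alpha,H)\leq\sum_T m(T)\sup_{\theta\in T\cap H}\rho(\theta)\leq3\alpha+\psi(4\alpha^2).
\end{equation}
In the normal mean model with $d=1$, this class of priors has $W(\alpha)\geq\alpha(3-\alpha)/(1+\alpha)$, and hence $W(\alpha)/\alpha\to3$ as $\alpha\to0$.
\end{prop}

The three $\alpha$'s have distinct sources. One is the error rate of the prior-free IM. The other two arise because a focal element of mass $m(T)$ can overwhelm a mass of about $\alpha m(T)$ just outside each of its ends. The proof removes that mass first, in the spirit of the rising sun lemma \citep{riesz1932}. What remains is handled by the standard covering argument for the Hardy--Littlewood maximal inequality on the line \citep[e.g.,][Ch.~I]{garnett1981}.

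\begin{proof}
The first inequality follows from \eqref{eq:err} and $\prob_\theta(R)\leq\rho(\theta)$. For the second, assume $R\neq\varnothing$. Choose a point $\theta_T\in T\cap H$ for each focal element that meets $H$, and put
\[ \mu=\sum_{T:\,T\cap H\neq\varnothing}m(T)\,\delta_{\theta_T}. \]
Choose also $y_1,\ldots,y_n\in R$, and put $r=\max_i\pi_{y_i}$. Since there are finitely many focal elements, it suffices to prove, for all such choices, that
\begin{equation}
\label{eq:goal}
\int r\,d\mu\leq3\alpha+\psi(4\alpha^2).
\end{equation}

{\em Step 1: Cells.} By Definition~\ref{def:ordered}(ii), contours with the same $\hat\theta_y$ coincide, so I may assume that the points $t_i=\hat\theta_{y_i}$ are strictly increasing. The same condition shows that $r=\pi_{y_1}$ on $\{\theta<t_1\}$, that $r=\pi_{y_n}$ on $\{\theta\geq t_n\}$, and that $r=\max(\pi_{y_i},\pi_{y_{i+1}})$ on $[t_i,t_{i+1})$. On this last interval $\pi_{y_i}-\pi_{y_{i+1}}$ is non-increasing, so the interval splits into a left part where $r=\pi_{y_i}$ and a right part where $r=\pi_{y_{i+1}}$. Thus $\TT$ is partitioned into finitely many intervals, called {\em cells}. For each cell $C$ there is an index $i$ such that $r=\pi_{y_i}$ on $C$ and $t_i$ is an endpoint of $C$.

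{\em Step 2: Removing mass.} Give each focal element $T$ a right budget and a left budget, each equal to $\alpha m(T)$, and process the budgets one at a time. The right budget removes mass from what is left of the atoms of $\mu$ lying strictly to the right of every point of $T$. It takes these atoms in increasing order, passes an atom only when that atom is exhausted, and stops when the budget is spent or no such atoms remain. The left budget acts symmetrically. Let $\kappa_T^+$ and $\kappa_T^-$ be the measures removed, and set
\[ \kappa=\sum_T(\kappa_T^++\kappa_T^-), \qquad \nu=\mu-\kappa\geq0. \]
Then $\kappa(\TT)\leq2\alpha$ and $\nu(\TT)\leq1$. No budget ever passes an atom of $\nu$, which gives the following property.
\begin{itemize}
\item[($*$)] If $\nu(\{a\})>0$ and $a\notin T$, then the interval $T$ lies on one side of $a$. The measure $\kappa_T^\pm$ directed towards $a$ has total mass $\alpha m(T)$, and is supported on points between $T$ and $a$, with $a$ included.
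\end{itemize}

{\em Step 3: A bound for each cell.} For a cell $C$, define
\[ A_C=\{\theta\in C:\nu(\{\theta\})>0,\ r(\theta)>\alpha\} \quad\text{and}\quad \Delta_C=\int_C(1-r)\,d\kappa. \]
Call $C$ {\em active} if $A_C\neq\varnothing$. Fix an active cell, and let $\pi=\pi_{y_i}$ and $t=t_i$ be as in Step~1. I'll treat the case $C\subseteq[t,\infty)$; the other is its mirror image. Put
\[ a=\min A_C \quad\text{and}\quad k_C(\theta)=\min\{1,\pi(\theta)/\pi(a)\}. \]
Note that $a\in H$ and $\pi(a)>\alpha$. Since $y_i\in R$,
\begin{equation}
\label{eq:reject}
\sum_T m(T)\{\pi(T\cap H)-\alpha\,\pi(T)\}\leq0.
\end{equation}
If $a\in T$, then $T$ meets $H$ and
\begin{equation}
\label{eq:inside}
\pi(T\cap H)-\alpha\,\pi(T)\geq\max\{\pi(\theta_T),\pi(a)\}-\alpha\geq\pi(\theta_T)-\alpha\,k_C(\theta_T).
\end{equation}
Indeed, the last step is an equality if $\pi(\theta_T)\geq\pi(a)$, and otherwise its right-hand side is $k_C(\theta_T)\{\pi(a)-\alpha\}\leq\pi(a)-\alpha$.

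If $a\notin T$, then consider a point $\theta$ in the support of the measure described in ($*$). There are three possibilities.
\begin{itemize}
\item $T$ is to the right of $a$. Then $\theta\geq t$ and $T$ is to the right of $\theta$, so $\pi(T)\leq\pi(\theta)$.
\item $T$ is to the left of $a$ and $\theta\leq t$. Then $T$ is to the left of $\theta$, so $\pi(T)\leq\pi(\theta)$.
\item $T$ is to the left of $a$ and $t<\theta\leq a$. Then $\theta\in C$, so $\pi(T)\leq1=\pi(\theta)+1-r(\theta)$.
\end{itemize}
Integrating against that measure, whose mass is $\alpha m(T)$, and summing over $T$ gives
\begin{equation}
\label{eq:outside}
\sum_{T\not\ni a}\alpha\,m(T)\,\pi(T)\leq\int\pi\,d\kappa+\Delta_C.
\end{equation}
Those $T\not\ni a$ that meet $H$ also satisfy $\pi(T\cap H)\geq\pi(\theta_T)-\alpha k_C(\theta_T)$. Inserting this, \eqref{eq:inside} and \eqref{eq:outside} into \eqref{eq:reject} yields
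\[ \int(\pi-\alpha k_C)\,d\mu\leq\int\pi\,d\kappa+\Delta_C. \]
Since $\mu=\nu+\kappa$ and $\pi\geq\pi(a)k_C$, it follows that
\begin{equation}
\label{eq:cell0}
\{\pi(a)-\alpha\}\int k_C\,d\nu\leq\alpha\int k_C\,d\kappa+\Delta_C.
\end{equation}
Now define
\[ w_C=\int_{A_C}k_C\,d\nu \quad\text{and}\quad M_C=\frac{\int k_C\,d\kappa}{\int k_C\,d\nu}, \]
and note that $0<w_C\leq\int k_C\,d\nu$. On $A_C$ we have $r=\pi(a)k_C$, and so $r-\alpha\leq\{\pi(a)-\alpha\}k_C$ there. Using \eqref{eq:cell0} and $\pi(a)-\alpha\leq1$,
\begin{equation}
\label{eq:cell}
\int_C(r-\alpha)_+\,d\nu\leq\{\pi(a)-\alpha\}\,w_C\leq w_C\min(1,\alpha M_C)+\Delta_C.
\end{equation}
For an inactive cell, the integral on the left is 0.

{\em Step 4: A maximal inequality.} I claim that, with the sum restricted to active cells,
\begin{equation}
\label{eq:weak}
\sum_{C:\,M_C>\lambda}w_C\leq\min(1,4\alpha/\lambda), \quad \lambda>0.
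\end{equation}
Let $\omega$ be the measure whose density with respect to $\nu$ is $k_C$ on each $A_C$ and 0 elsewhere. Then $\omega\leq\nu$ and $\omega(C)=w_C$, which gives the bound 1. For an active cell, put $\tilde k_C=\max(k_C,1_C)$, so that
\[ \int\tilde k_C\,d\omega=w_C+\int_{C^c}k_C\,d\omega\leq\int k_C\,d\nu. \]
Thus $M_C>\lambda$ implies $\int\tilde k_C\,d\kappa>\lambda\int\tilde k_C\,d\omega$. For $s\in(0,1)$, the set $\{\tilde k_C>s\}$ is the union of two intervals, $\{k_C>s\}$ and $C$, that both contain the point $a$ of Step~3. It is therefore an interval containing $C$. Integrating over $s$ shows that one of these intervals, say $I_C$, satisfies $\kappa(I_C)>\lambda\,\omega(I_C)$.

From the finitely many intervals $I_C$ with $M_C>\lambda$, extract a minimal subfamily with the same union. If three intervals share a point, then one is covered by the other two, so no point belongs to three members of the subfamily. Hence
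\[ \sum_{C:\,M_C>\lambda}w_C\leq\omega\Bigl(\bigcup I_C\Bigr)\leq\frac{2\kappa(\TT)}{\lambda}\leq\frac{4\alpha}{\lambda}, \]
which proves \eqref{eq:weak}.

{\em Step 5: Summation.} By \eqref{eq:weak},
\[ \sum_C w_C\min(1,\alpha M_C)=\int_0^1\sum_{C:\,M_C>s/\alpha}w_C\,ds\leq\int_0^1\min(1,4\alpha^2/s)\,ds=\psi(4\alpha^2). \]
The cells are disjoint, so $\sum_C\Delta_C\leq\int(1-r)\,d\kappa$. Summing \eqref{eq:cell} now gives
\begin{align*}
\int r\,d\mu & \leq\int r\,d\kappa+\alpha\,\nu(\TT)+\int(r-\alpha)_+\,d\nu \\
& \leq\kappa(\TT)+\alpha+\psi(4\alpha^2) \\
& \leq3\alpha+\psi(4\alpha^2),
\end{align*}
which is \eqref{eq:goal}.

{\em The lower bound.} Fix $0<\eps<\alpha/(1+\alpha)$. Give mass $1-2\eps$ to $(-L,L)$ and mass $\eps$ to each of $\{-L\}$ and $\{L\}$, and take $H=\{-L,0,L\}$. As $L\to\infty$, we have $\uPi_z(H)\to G(|z|)$, so $\liminf_L\prob_0(R)\geq\alpha$ by \eqref{eq:fatou}. At the endpoints, $D_{\pm L+z}\geq(1-\eps)G(|z|)$, so \eqref{eq:limit} gives
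\[ \limsup_L\uPi_{\pm L+z}(H)\leq\eps/(1-\eps)<\alpha \quad\text{for all $z$}. \]
Thus $\prob_{\pm L}(R)\to1$, and $W(\alpha)\geq(1-2\eps)\alpha+2\eps$. Let $\eps\uparrow\alpha/(1+\alpha)$.
\end{proof}

The bound \eqref{eq:three} doesn't depend on the model, the number of focal elements, how they overlap, or the shape of $H$. So, for ordered scalar problems and interval focal elements, the expectation in \citet{martin2023} that consonance is unimportant is right up to a constant factor. The next result measures what consonance adds to convexity, and completes Table~\ref{tab:main}.

\begin{prop}[nested and convex priors]
\label{prop:both}
Consider the normal mean model and the class of nested priors with convex focal elements.
\begin{itemize}
\item[(a)] If $d=1$, then $\frac52\alpha-\frac32\alpha^{3/2}\leq W(\alpha)\leq\frac52\alpha+\psi(4\alpha^2)$ for every $\alpha\in(0,1)$.
\item[(b)] If $d\geq2$ is fixed, then $W(\alpha)=\{\frac12+o(1)\}\,\alpha\log(1/\alpha)$ as $\alpha\to0$.
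\end{itemize}
\end{prop}

\begin{proof}
Both upper bounds start from the same inequality. Fix $\theta\in H$ with $q(\theta)>0$, and put $s=\alpha/q(\theta)\geq\alpha$. The union of the focal elements that exclude $\theta$ is convex or empty, so it lies in a half-space $\{x:(x-\theta)\cdot v\leq0\}$ for some unit vector $v$. Therefore,
\[ D_{\theta+z}\leq q(\theta)+G\{(z\cdot v)_+\} \quad\text{and}\quad N_{\theta+z}(H)\geq q(\theta)\,G(|z|), \]
and it follows that
\begin{equation}
\label{eq:half}
\theta+z\in R\implies G(|z|)<\alpha+s\,G\{(z\cdot v)_+\}.
\end{equation}

{\em Upper bound in (a).} If $\theta+z\in R$ and $zv\geq0$, then \eqref{eq:half} gives $G(|z|)\leq h\{q(\theta)\}$, where
\[ h(u)=\begin{cases}1 & \text{if $u\leq\alpha$} \\ \min\{1,\ \alpha+\alpha^2/(u-\alpha)\} & \text{if $u>\alpha$}.\end{cases} \]
If $\theta+z\in R$ and $zv<0$, then $G(|z|)\leq\rho(\theta)$ by definition. The sign of $Z$ is independent of $G(|Z|)$, so
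\[ \prob_\theta(R)\leq\tfrac12\,\rho(\theta)+\tfrac12\,h\{q(\theta)\}. \]
The function $h$ is non-increasing, with $\int_0^1h(u)\,du\leq2\alpha+\psi(\alpha^2)$. Applying \eqref{eq:three} to the first term and \eqref{eq:sum} to the second gives the claim.

{\em Lower bound in (a).} Fix $0<\eps<\alpha$, take $H=\{-L,0,L\}$, and give the intervals
\[ (-L,L)\subset[-L,L)\subset[-L,L] \]
masses $1-\sqrt\alpha$, $\sqrt\alpha-\eps$ and $\eps$, respectively. By \eqref{eq:limit}, as $L\to\infty$,
\[ \uPi_z(H)\to G(|z|), \qquad \uPi_{-L+z}(H)\to\sqrt\alpha\,G(z)\ \text{ if $z>0$}, \qquad \limsup\uPi_{L+z}(H)\leq\eps. \]
By \eqref{eq:fatou}, the lower limits of $\prob_0(R)$, $\prob_{-L}(R)$ and $\prob_L(R)$ are at least $\alpha$, $\frac12\sqrt\alpha$ and 1. Choosing the points $0$, $-L$ and $L$ in the three focal elements, and letting $\eps\uparrow\alpha$,
\[ W(\alpha)\geq(1-\sqrt\alpha)\,\alpha+\tfrac12(\sqrt\alpha-\alpha)\sqrt\alpha+\alpha=\tfrac52\alpha-\tfrac32\alpha^{3/2}. \]

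{\em Upper bound in (b).} Fix $\eta>0$ and choose $b>0$ with $G(b)\leq\eta/2$. Split the event in \eqref{eq:half} according to whether $Z\cdot v$ lies in $(-\infty,0]$, in $(b,\infty)$, or in $(0,b]$. For $s<\frac12$, independence of $|Z|$ and $Z/|Z|$ gives
\[ \prob_\theta(R)\leq\frac{\alpha+s}{2}+\Bigl(\alpha+\frac{\eta s}{2}\Bigr)+2s\,\prob\Bigl\{0<\frac{Z\cdot v}{|Z|}\leq\frac{b}{G^{-1}(2s)}\Bigr\}. \]
The last probability doesn't depend on $v$ and vanishes as $s\to0$. So there is an $s_0\in(0,\frac12)$, depending only on $\eta$ and $d$, such that $\prob_\theta(R)\leq2\alpha+(\frac12+\eta)s$ whenever $s\leq s_0$. Apply \eqref{eq:sum} with
\[ h(u)=2\alpha+(\tfrac12+\eta)\min(1,\alpha/u)+1(u<\alpha/s_0) \]
to get $W(\alpha)\leq(\frac12+\eta)\,\psi(\alpha)+(2+s_0^{-1})\,\alpha$. Since $\eta$ is arbitrary, this is the required bound.

{\em Lower bound in (b).} Fix distinct unit vectors $v_1,\ldots,v_K$, which is possible for every $K$ because $d\geq2$. Let $B$ be the open ball of radius $L$ about the origin, put $\theta_k=Lv_k$, and take $H=\{\theta_1,\ldots,\theta_K\}$. The sets $T_k=B\cup\{\theta_1,\ldots,\theta_k\}$ are convex and nested; give each of them mass $1/K$. If $z\cdot v_k<0$, then $\theta_k+z\in B$ for large $L$, and so $D_{\theta_k+z}=1$. By \eqref{eq:limit} and \eqref{eq:fatou},
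\[ \liminf_L\prob_{\theta_k}(R)\geq\tfrac12\min\{1,\alpha/q(\theta_k)\}. \]
Averaging over $k$ and letting $K\to\infty$, as in Proposition~\ref{prop:nested}, gives $W(\alpha)\geq\frac12\psi(\alpha)$.
\end{proof}

Two remarks about scope are in order. First, the examples use focal elements that aren't closed, but Table~\ref{tab:main} is unchanged if they're required to be compact. In every example, each set $T\cap H$ is finite. Take increasing finite sets $F_n$ that contain these points, meet every $T$, and have a union whose intersection with each $T$ is dense in $T$. Replace $T$ by $T\cap F_n$, or by its convex hull in the convex cases. This preserves nestedness, leaves $N_y(H)$ unchanged, and makes the denominator increase to $D_y$. So the error rates converge to the original ones.

Second, the upper bounds on the error rate extend to infinitely many focal elements. Let $\T$ be a random set whose values are nested or convex as required, with $\pi_y(\T\cap H)$ and $\pi_y(\T)$ jointly measurable, and replace the sums in \eqref{eq:dempster} by expectations. Suppose that $\Theta\in\T$ almost surely and $(Y\mid\Theta,\T)\sim\prob_\Theta$. Take independent copies $(\T_i,\Theta_i,Y_i)$, and let $R_n$ be the region determined by the empirical distribution of $\T_1,\ldots,\T_n$. If $c$ is the bound for the finite case, then $n^{-1}\sum_i1(\Theta_i\in H)\,\prob_{\Theta_i}(R_n)\leq c$, so exchangeability gives $\prob(\Theta_1\in H,\,Y_1\in R_n)\leq c$. By the strong law, almost surely on $\{Y_1\in R\}$, we have $Y_1\in R_n$ for all large $n$. Fatou's lemma then gives $\prob(\Theta\in H,\,Y\in R)\leq c$.

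\section{Restoring validity?}
\label{S:repair}

\subsection{Valid IM construction}

The simplest repair keeps the ranking of hypotheses produced by Dempster's rule and changes the scale, replacing $\uPi_y$ with $g\circ\uPi_y$ for a non-decreasing $g:[0,1]\to[0,1]$. The preceding results say when this can work.

\begin{prop}[recalibration and its limits]
\label{prop:repair}
\leavevmode
\begin{itemize}
\item[(a)] If the prior is nested, then $\psi\circ\uPi_y$ is a coherent upper probability for each $y$, and it defines a strongly valid IM.
\item[(b)] If the contours are ordered and the focal elements are intervals, then $\min(1,5.5\,\uPi_y)$ is a coherent upper probability for each $y$, and it defines a valid IM.
\item[(c)] In the normal mean model, if $g$ is non-decreasing and $g\circ\uPi_y$ is valid for every prior in one of the classes in Table~\ref{tab:main}, then $g\geq W$ on $(0,1)$ for that class.
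\end{itemize}
\end{prop}

\begin{proof}
The set function $\uPi_y$ is monotone and submodular, and both properties survive composition with a concave non-decreasing function. The set functions in (a) and (b) are therefore 2-alternating capacities, and these are coherent \citep[e.g.,][Ch.~6]{troffaes2014}. Strong validity in (a) is Proposition~\ref{prop:nested} at level $\psi^{-1}(\alpha)$. For (b), the ratio $\psi(x)/\sqrt x$ is maximized at $x=1/e$, so
\[ 3\alpha+\psi(4\alpha^2)\leq(3+4e^{-1/2})\,\alpha<5.5\,\alpha. \]
Now apply Proposition~\ref{prop:three} at level $\alpha/5.5$. For (c), $\uPi_y(H)<\alpha$ implies $g\{\uPi_y(H)\}<g(\alpha)+\eta$ for every $\eta>0$. Validity of $g\circ\uPi_y$ then gives $\err(\alpha,H)\leq g(\alpha)+\eta$, and the claim follows on letting $\eta\to0$.
\end{proof}

Thus $\psi$ is the pointwise smallest recalibration that works for all nested priors. For interval focal elements and ordered contours, a constant multiplier works, and no multiplier below 3 does. For convex focal elements in the plane, the only recalibration that always works sends every positive plausibility to 1.

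Part (b) also supplies what \citet{martin2023} was looking for, namely an IM based on Dempster's rule that is valid without having to be strongly valid. To see the latter, take the scalar normal model and a uniform prior on $K$ points of $[0,1]$. Then
\[ \uPi_y(\{\theta\})\leq\{K\,G(|y|+1)\}^{-1} \quad\text{for all $y$ and $\theta$}, \]
so the probability that $5.5\,\uPi_Y(\{\Theta\})<\alpha$ tends to 1 as $K\to\infty$.

\subsection{Illustration}
\label{SS:example}

\citet[][Sec.~5.2]{martin2023} uses the scalar normal model with the nested prior
\[ m((-\infty,7])=0.9 \quad\text{and}\quad m(\RR)=0.1. \]
Take $H=\{0,8\}$ and $\alpha=0.05$. For $y\leq7$ we have $D_y=1$, so
\[ \uPi_y(H)=0.9\,G(|y|)+0.1\max\{G(|y|),G(8-y)\}. \]
This equals $G(|y|)$ when $y\leq4$, and is at most $0.9\,G(4)+0.1\,G(1)<0.032$ when $4\leq y\leq7$. Hence $R$ contains $\{y\leq7:|y|\geq1.96\}$, and
\[ \err(0.05,H)\geq0.9\,\prob_0(R)+0.1\,\prob_8(R)>0.9\,(0.0499)+0.1\,(0.158)>0.06. \]

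This example also identifies the gap in the proof of that paper's Proposition~4. The proof relies on the inequality
\[ \uPi_y(H\cap T)\geq\pi_y(H\cap T)\,\uprob_\Theta(H) \]
for focal elements $T$. With $T=\RR$ and $y=7$, the left-hand side is below $0.032$, while the right-hand side is $G(1)>0.31$. The inequality fails because the point of $H$ favored by the data, 8, differs from the point favored by the prior, 0.

The worst case for this prior is considerably larger. Let $\alpha\geq0.1$ and $H=\{-L,\,7+L^{-1}\}$. As $L\to\infty$,
\[ \uPi_{-L+z}(H)\to G(|z|) \quad\text{and}\quad \uPi_{7+L^{-1}+z}(H)\to\frac{0.1\,G(|z|)}{0.1+0.9\,G(z_+)}, \]
and the second limit is below $0.1$ for all $z\neq0$. By \eqref{eq:fatou}, $\sup_H\err(\alpha,H)\geq0.9\alpha+0.1$. The middle term of \eqref{eq:sum}, with $h(u)=\min(1,\alpha/u)$, shows that equality holds. At nominal level $0.1$, then, the worst-case error rate is exactly $0.19$.

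\section{Conclusion}
\label{S:discuss}

Combining a valid IM with a partial prior by Dempster's rule doesn't preserve validity, even with two nested focal elements. The size of the failure is governed by two separate features of the prior. Consonance limits the inflation of the error rate to a logarithmic factor in any model. Convexity limits it to a constant factor in ordered scalar problems, but by itself gives no protection in two or more dimensions. The scalar guarantee concerns each fixed hypothesis and has no counterpart that is uniform over hypotheses, so it's a case where the distinction between validity and strong validity has a practical consequence.

Some questions remain. The constants $3$, $\frac52$ and $\frac12$ are sharp as $\alpha\to0$, but I haven't determined the corresponding worst cases at a fixed level. In particular, the smallest multiplier that works in Proposition~\ref{prop:repair}(b) is only known to lie between 3 and $5.5$. Also, the multivariate examples use the spherical contour \eqref{eq:normal} for the full parameter. If both the prior and the hypothesis concern a single scalar feature, then Proposition~\ref{prop:three} suggests marginalizing before combining. Marginal contours that involve an estimated scale, like those based on Student's $t$, are unimodal but not ordered, and it would be useful to know how their error rates behave.

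\end{document}
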